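# When Does One Handshake Suffice? Secret-Sharing Consensus and Tree Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the privacy-preserving consensus protocol of Zhang, Ohlson Timoudas and Dahleh, neighbors exchange one Shamir share per round, and a new random handshake decides in every round which share each link carries. We ask when the handshake can be done once and then kept. Let $\Delta$ be the maximum degree of a connected network. For any $M\ge 2\Delta-1$ distinct nonzero keys, the number the protocol already requires, and a common privacy degree $p<M$, some fixed handshake reaches average consensus if and only if the network has $p+1$ edge-disjoint spanning trees. A partition inequality gives the exact condition for consensus with different privacy degrees. If the number of keys is at least $2\Delta-1$ plus the largest privacy degree, we also find the least number of handshakes that any network needs. Finally, with the keys $1,\dots,M$, a common degree $p$ and at least three agents, every fixed handshake has spectral gap at most $2e^{-(p+1)^2/(M+p)}$. On complete graphs with $N=2^r$ agents, Chebyshev keys allow a constant gap for $p$ up to order $N/\log N$.

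## I. Introduction

Networked devices often have to agree on a value without showing their data to one another. Their protocols should offer *privacy* against colluding neighbors and *recovery* after a node fails. They should also need little *coordination*, since negotiating a schedule can cost more than following it.

Zhang, Ohlson Timoudas and Dahleh [1] address the first two needs with Shamir's secret sharing [2]. Each agent hides its state in the constant term of a polynomial. A *handshake* gives every link one of $M$ evaluation points, called keys, with different keys on adjacent links. The two ends of a link exchange only their values at its key. The handshake is repeated in every round, and the convergence proof in [1] averages over its fresh randomness. The proof needs $M\ge 2\Delta-1$, so that a link always has a free key.

In this paper, we determine when this repetition can be dropped. With a fixed handshake, a link compares two polynomials at the same point forever, so connectivity no longer guarantees agreement. For a common privacy degree $p$, we show that a suitable fixed handshake exists exactly when the graph has $p+1$ edge-disjoint spanning trees (Theorem 4). The keys may be prescribed arbitrarily, and $2\Delta-1$ of them are enough. We then treat different privacy degrees (Theorem 5), several handshakes when more keys are available (Theorem 6), and the effect of the keys on speed (Theorem 7).

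Tree packing is known to govern such linear systems when the coefficients are *generic*. This goes back to the rigidity theorems of Tay [3] and Whiteley [4]. Liang and Vaidya [5] test equality across a network using random coefficients from a large field. The closest result is that of Guo, Li, Shangguan, Tamo and Wootters [6, Theorem 3.1], who use tree packings to prove nonsingularity for polynomials compared along edges, with a separate indeterminate evaluation point for each edge. The extension to hypergraphs [7] also uses generic points. The fixed-handshake protocol is a matrix-weighted consensus system [8], but for $p\ge1$ its weights are singular, so the criterion of a spanning tree with positive definite weights does not apply. Its equilibria are generalized splines of bounded degree [9], [10].

Compared with these works, our points are prescribed, their number does not grow with the network, and adjacent edges must receive different ones. The standard way to remove genericity is to substitute one value at a time. An edge must then avoid $2\Delta-2$ keys of adjacent edges and $p$ roots of a determinant, which requires $2\Delta-1+p$ keys. Our main contribution is that the determinant costs no extra keys, even when the tree packing uses every edge. The proof changes all keys at a vertex simultaneously (Lemma 10). It combines the Combinatorial Nullstellensatz [11] with a symmetry argument, and uses the coefficient of a squared Vandermonde determinant as Alon does in [12].

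Section II collects the tools and recalls the protocol, and Section III poses the problem. The results are stated in Section IV and proved in Section V and the Appendix. Section VI gives examples, and Section VII concludes.

**Notations:** We write $[n]=\{1,\dots,n\}$. For variables indexed by a set $I$ of integers, $D(y_I)=\prod_{i<j,\ i,j\in I}(y_i-y_j)$. For a partition $\mathcal P$ of the vertices of a graph, $e(\mathcal P)$ is the number of edges joining different parts.

## II. Preliminary

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple graph with $\mathcal V=[N]$, $N\ge2$, degrees $d_i$ and maximum degree $\Delta$.

### A. Combinatorial tools

By the theorem of Tutte [13] and Nash-Williams [14], $\mathcal G$ has $m$ edge-disjoint spanning trees if and only if $e(\mathcal P)\ge m(|\mathcal P|-1)$ for every partition $\mathcal P$ of $\mathcal V$. We need two more classical results.

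**Lemma 1** (Rado, Perfect [15]). *Let $(X_b)_{b\in J}$ be a finite family of finite sets of vectors. The largest number of these sets that have linearly independent representatives is*
$$\min_{F\subset J}\Big(\dim\operatorname{span}\bigcup_{b\in F}X_b+|J\setminus F|\Big).$$

**Lemma 2** (Alon [11]). *Suppose that a real polynomial $F$ contains the monomial $\prod_j y_j^{t_j}$ with nonzero coefficient, and that $\sum_jt_j=\deg F$. If $\Lambda_j\subset\mathbb R$ and $|\Lambda_j|>t_j$ for all $j$, then $F$ is nonzero somewhere on $\prod_j\Lambda_j$.*

### B. The secret-sharing protocol

Fix distinct nonzero real keys $s_1,\dots,s_M$, privacy degrees $0\le p_i<M$, and a step size $\gamma\in(0,1)$. These assumptions hold throughout. Put
$$m_i=p_i+1,\qquad m_A=\min_{i\in A}m_i,\qquad p_{\max}=\max_ip_i .$$
Agent $i$ holds a polynomial $f_i(\theta)$ of degree at most $p_i$, and its state is $x_i=f_i(0)$.

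A *handshake* is a map $c:\mathcal E\to[M]$ that takes different values on adjacent edges. The random procedure of [1] produces each handshake with positive probability. In one round, agent $i$ forms
$$\widetilde r_i^{\,k}=f_i(s_k)+\gamma\sum_{j:\,c(ij)=k}\big(f_j(s_k)-f_i(s_k)\big),\qquad k\in[M].$$
It then replaces $f_i$ by the least-squares fit of degree at most $p_i$ to the points $(s_k,\widetilde r_i^{\,k})$.

## III. Problem Formulation

Let $\mathcal H$ be the space of tuples $f=(f_1,\dots,f_N)$ with $\deg f_i\le p_i$, with inner product
$$\langle f,g\rangle=\sum_{i,k}f_i(s_k)g_i(s_k).$$
Its *consensus subspace* $\mathcal C=\{(g,\dots,g):\deg g<m_{\mathcal V}\}$ has dimension $m_{\mathcal V}$.

For an edge $e=ij$, oriented arbitrarily, and $y\in\mathbb R$, let $\varphi_e(y)$ be the linear functional $f\mapsto f_i(y)-f_j(y)$. Define a symmetric operator $L_c$ on $\mathcal H$ by
$$\langle f,L_cf\rangle=\sum_{ij\in\mathcal E}\big(f_i(s_{c(ij)})-f_j(s_{c(ij)})\big)^2. \tag{1}$$
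A least-squares fit is an orthogonal projection, so pairing the update with any $g\in\mathcal H$ shows that a round with handshake $c_t$ is
$$f^{t+1}=(I-\gamma L_{c_t})f^t. \tag{2}$$
Each value $f_i(s_k)$ occurs in at most one term of (1). Hence $0\preceq L_c\preceq 2I$.

**Definition 3.** A schedule $(c_t)_{t\ge0}$ *reaches consensus* if, for every $f^0\in\mathcal H$, all the states $x_i(t)=f_i^t(0)$ converge to a common limit. A handshake $c$ is *sufficient* if the constant schedule $c_t=c$ reaches consensus.

**Problem 1.** Which networks have a sufficient handshake? If there is none, how many different handshakes must a schedule use?

*Remark 1.* The exact privacy degree of [1] concerns the messages of a single round. It holds under every schedule, because the shares sent to different neighbors use different keys. We make no claim about messages accumulated over several rounds.

## IV. Algorithms and main results

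### A. Handshake design

The following procedure first makes the equations independent and then removes conflicts between adjacent edges.

> **Algorithm 1** (Design of a fixed handshake, $M\ge2\Delta-1$). Number the agents so that $p_1\le\dots\le p_N$.
>
> **Step 1** (Selection). Find a largest set $B\subset\mathcal E$, with keys $y_e$ for $e\in B$, such that the functionals $\varphi_e(y_e)$ are linearly independent. Adjacent edges may share a key.
>
> **Step 2** (Repair). For $v=1,\dots,N$, reassign the keys of the edges of $B$ at $v$ so that the functionals stay independent and no two adjacent edges of $B$ inside $[v]$ share a key.
>
> **Step 3** (Completion). Give each remaining edge a key not yet used on an adjacent edge.

We will prove that Step 2 is always possible. Step 1 is a linear matroid intersection, and Step 2 needs at most $M^\Delta$ rank tests per vertex. For fixed $\Delta$ and $M$, the number of arithmetic operations is therefore polynomial in $N$. The design is centralized, but it uses none of the private data.

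### B. Main theorems

**Theorem 4** (Common privacy degree). *Let $M\ge2\Delta-1$ and $p_i=p$ for all $i$. A sufficient handshake exists if and only if $\mathcal G$ has $p+1$ edge-disjoint spanning trees. In that case Algorithm 1 finds one, and the states converge geometrically to $\frac1N\sum_jx_j(0)$.*

**Theorem 5** (Different privacy degrees). *Let $M\ge2\Delta-1$. A sufficient handshake exists if and only if*
$$e(\mathcal P)\ \ge\ \sum_{A\in\mathcal P}m_A-m_{\mathcal V}\qquad\text{for every partition }\mathcal P\text{ of }\mathcal V. \tag{3}$$
*If (3) holds, Algorithm 1 finds one. The states then converge geometrically to $g(0)$, where $g$ is the least-squares fit on the keys, of degree less than $m_{\mathcal V}$, to $\frac1N\sum_jf^0_j$. If (3) fails, then under every fixed handshake the states agree in the limit only for $f^0$ in a proper subspace of $\mathcal H$.*

This limit is the one given in [1] for random handshakes. When (3) fails, the same partitions count the handshakes needed. Let
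$$h^*=\max_{|\mathcal P|\ge2}\left\lceil\frac{\sum_{A\in\mathcal P}m_A-m_{\mathcal V}}{e(\mathcal P)}\right\rceil .$$

**Theorem 6** (Several handshakes). *No schedule with fewer than $h^*$ different handshakes reaches consensus. If $M\ge2\Delta-1+p_{\max}$, some schedule of period $h^*$ reaches consensus geometrically, with the limit of Theorem 5.*

Theorem 6 uses only the standard substitution argument, which accounts for its extra keys.

To measure speed, let $\operatorname{gap}(c)$ be the smallest eigenvalue of $L_c$ on $\mathcal C^\perp$. For some initial condition, the distance of $f^t$ from $\mathcal C$ is proportional to $|1-\gamma\operatorname{gap}(c)|^t$.

**Theorem 7** (Keys and speed). *Let $p_i=p$ for all $i$.*

*(i) If $N\ge3$ and $s_k=k$ for $k\in[M]$, then every handshake satisfies*
$$\operatorname{gap}(c)\le2\exp\Big(-\frac{(p+1)^2}{M+p}\Big).$$

*(ii) Let $\mathcal G=K_N$ with $N=2^r\ge4$, let $M=2N-3$, and let $s_k=2+\cos\frac{(2k-1)\pi}{2M}$. If $2p+1\le M/(64\ln N)$, then some handshake has $\operatorname{gap}(c)>1/4$.*

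*Remark 2.* For fresh random handshakes and a common degree, the mean-square contraction bound of [1] depends neither on the values of the keys nor on $p$. The choice of keys thus becomes important when the handshake is fixed. For $p$ of order $N/\log N$ in the setting of (ii), the keys $1,\dots,M$ used in the simulations of [1] would force a gap of $\exp(-\Omega(N/\log^2N))$.

## V. Convergence analysis

### A. Equilibria

We first reduce agreement of the states to a question about kernels.

**Lemma 8.** *For a schedule $(c_t)$, let $\mathcal K=\bigcap_t\ker L_{c_t}$, so that $\mathcal K\supset\mathcal C$.*

*(i) If $\mathcal K\ne\mathcal C$, then some $f\in\mathcal K$ has states $f_i(0)$ that are not all equal. The schedule then does not reach consensus.*

*(ii) If the schedule is periodic, then $f^t$ converges geometrically to the orthogonal projection of $f^0$ onto $\mathcal K$.*

*Proof.* (i) Take $f\in\mathcal K\setminus\mathcal C$ with $\max_i\deg f_i$ as small as possible. Suppose that $f_i(0)=a$ for all $i$, and put $g_i=(f_i-a)/\theta$. The keys are nonzero, so $g\in\mathcal K$. The $g_i$ are not all equal, and their maximum degree is smaller, a contradiction. Hence $f$ has unequal states, and it is a fixed point of (2).

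(ii) Each $I-\gamma L_{c_t}$ is symmetric with spectrum in $(-1,1]$. It fixes $\ker L_{c_t}$ pointwise, preserves $\mathcal K^\perp$, and strictly shortens every vector outside $\ker L_{c_t}$. A vector whose norm is unchanged over a period is therefore fixed by every factor and lies in $\mathcal K$. By compactness, the product over a period has norm less than one on $\mathcal K^\perp$. ∎

For an integer $h\ge1$, define
$$\delta_h=\max_{\mathcal P}\Big(\sum_{A\in\mathcal P}m_A-h\,e(\mathcal P)\Big).$$
The partition with one part gives $\delta_h\ge m_{\mathcal V}$, and equality holds exactly when $h\ge h^*$. In particular, (3) says that $\delta_1=m_{\mathcal V}$.

**Lemma 9.** *(i) For any keys $y_{e,t}$, $(e,t)\in\mathcal E\times[h]$, the common kernel of the functionals $\varphi_e(y_{e,t})$ has dimension at least $\delta_h$.*

*(ii) There is a set $B\subset\mathcal E\times[h]$ of size $\dim\mathcal H-\delta_h$, with keys $y_{e,t}$ for $(e,t)\in B$, such that the functionals $\varphi_e(y_{e,t})$ are independent. Adjacent edges may share a key here.*

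*Proof.* (i) The tuples whose polynomials coincide within each part of $\mathcal P$ form a space of dimension $\sum_Am_A$. At most $h\,e(\mathcal P)$ of the functionals are nonzero on this space.

(ii) Apply Lemma 1 to $X_{e,t}=\{\varphi_e(s_k):k\in[M]\}$. Given $F\subset\mathcal E\times[h]$, let $\mathcal P$ be the partition into components of the graph on $\mathcal V$ whose edges are those occurring in $F$. Since $M>p_{\max}$, a tuple is annihilated by $X_{ij,t}$ exactly when $f_i=f_j$. The sets indexed by $F$ therefore span a space of dimension $\dim\mathcal H-\sum_Am_A$. At least $h\,e(\mathcal P)$ indices lie outside $F$. Every term of the minimum in Lemma 1 is thus at least $\dim\mathcal H-\delta_h$. ∎

### B. Repair at one vertex

The next lemma is the main step. Lists of size $d$ are what one needs in general just to choose $d$ distinct values. The lemma shows that linear independence can be kept with the same lists.

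**Lemma 10.** *Let $m,d\ge1$ and $\nu(y)=(1,y,\dots,y^{m-1})$. Let $g_1,\dots,g_d$ be polynomial maps of degree less than $m$ from $\mathbb R$ to a finite-dimensional real vector space, and put*
$$\rho_j(y)=(\nu(y),g_j(y)).$$
*Suppose that $\rho_1(a_1),\dots,\rho_d(a_d)$ are independent for some $a\in\mathbb R^d$. Then for any sets $\Lambda_j\subset\mathbb R$ with $|\Lambda_j|\ge d$, there are pairwise distinct $y_j\in\Lambda_j$ such that $\rho_1(y_1),\dots,\rho_d(y_d)$ are independent.*

*Proof.* If $d\le m$, any distinct representatives work, because the vectors $\nu(y_j)$ are independent. Assume that $n=d-m\ge1$.

*Step 1: a determinant.* Independence is an open condition, so we may assume that the $a_j$ are distinct. The first $m$ columns of the matrix with rows $\rho_j(a_j)$ are then independent. Extend them to $d$ independent columns. Let $Q(y_1,\dots,y_d)$ be the minor on these columns of the matrix with rows $\rho_j(y_j)$. It is a nonzero polynomial, and it suffices to show that $D(y_{[d]})\,Q$ is nonzero somewhere on $\prod_j\Lambda_j$.

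Let $W$ be the space of polynomials of degree less than $m$ in each of $y_1,\dots,y_d$. Let $U\subset W$ be the span of the polynomials
$$D(y_I)\,q(y_{[d]\setminus I}),\qquad |I|=m,$$
where $q$ is a monomial of degree less than $m$ in each variable. Laplace expansion along the first $m$ columns gives $Q\in U$. The generators of $U$ are homogeneous, so the top homogeneous part $Q^{\rm top}$ of $Q$ also lies in $U$.

Call a monomial *small* if all its exponents are at most $d-1$, and set
$$W_0=\{w\in W:\ D(y_{[d]})\,w\text{ contains no small monomial}\}.$$
This is a linear subspace. It is invariant under permutations of the variables, since these change $D(y_{[d]})$ only by a sign. We will show that $U\cap W_0=\{0\}$.

*Step 2: no nonzero element of $W_0$ is alternating in $m$ variables.* Let $0\neq w\in W$ be alternating in the variables $y_I$, where $|I|=m$, and let $J=[d]\setminus I$. Then $w$ is divisible by $D(y_I)$, which has degree $m-1$ in each of its variables. Hence $w=D(y_I)\,q(y_J)$, where $q\ne0$ has degree less than $m$ in each variable. Up to sign,
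$$D(y_{[d]})\,w=D(y_I)^2\cdot\prod_{i\in I,\,j\in J}(y_i-y_j)\cdot D(y_J)\,q(y_J). \tag{4}$$

Consider the coefficient of $\prod_{i\in I}y_i^{d-1}$ in (4), as a polynomial in $y_J$. The degree of this monomial is $m(m-1)+mn$, the largest possible total degree in $y_I$. Every factor $y_i-y_j$ of the middle product must therefore contribute $y_i$, and $D(y_I)^2$ must contribute $\prod_{i\in I}y_i^{m-1}$.

The coefficient of $\prod_{i\in I}y_i^{m-1}$ in $D(y_I)^2$ is $\pm m!$. Indeed, each of the $m!$ terms of $D(y_I)$ pairs with the term having the reversed exponents, and the sign of the product is always that of the reversal permutation. The coefficient sought is thus
$$\pm\,m!\;D(y_J)\,q(y_J).$$
This polynomial is nonzero, and its degree in each variable is at most $(n-1)+(m-1)=d-2$. So (4) contains a small monomial, and $w\notin W_0$.

*Step 3: orthogonality.* Give $W$ the inner product in which the monomials are orthonormal. For $|I|=m$, the operator
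$$\mathrm{Alt}_I=\frac1{m!}\sum_{\pi\in\mathrm{Sym}(I)}\operatorname{sgn}(\pi)\,\pi$$
is self-adjoint. It fixes each generator $u=D(y_I)q$ of $U$ with this index set $I$.

If $w\in W_0$, then $\mathrm{Alt}_Iw$ lies in $W_0$ and is alternating in $y_I$. It is therefore zero by Step 2, and
$$\langle w,u\rangle=\langle w,\mathrm{Alt}_Iu\rangle=\langle\mathrm{Alt}_Iw,u\rangle=0.$$
Hence $W_0\perp U$, and $U\cap W_0=\{0\}$.

It follows that $Q^{\rm top}\notin W_0$. So $D(y_{[d]})\,Q$ contains a small monomial of maximum degree, and Lemma 2 completes the proof. ∎

### C. Case of a single handshake

We prove a stronger statement, in which each link has its own list of admissible keys.

**Proposition 11.** *Suppose that every edge $ij$ has a list $S_{ij}$ of at least $d_i+d_j-1$ keys. Then there is a handshake $c$, with $s_{c(e)}\in S_e$ for all $e$, such that $\dim\ker L_c=\delta_1$. No handshake has a smaller kernel.*

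*Proof.* By (1), $\ker L_c$ is the common kernel of the functionals $\varphi_e(s_{c(e)})$. The lower bound is therefore Lemma 9(i).

For the construction we follow Algorithm 1, with $m_1\le\dots\le m_N$. By Lemma 9, Step 1 gives a set $B$ of $\dim\mathcal H-\delta_1$ edges with keys $y_e$. We show by induction that after vertex $v$ is treated, the keys can satisfy:

- (a) the functionals $\varphi_e(y_e)$, $e\in B$, are independent;
- (b) every edge $e\in B$ inside $[v]$ has $y_e\in S_e$, and no two adjacent edges of $B$ inside $[v]$ share a key.

Both conditions hold for $v=0$. Suppose that they hold for $v-1$. Let $e_j=vu_j$, $j\in[d]$, be the edges of $B$ at $v$, oriented away from $v$. We may assume $d\ge1$. Note that $d\le d_v$, and put $m=m_v$.

Let $Y$ be the span of the functionals of the other edges of $B$. These do not involve $f_v$. Separating the coefficients of $f_v$ from the other coordinates, we can write the class of $\varphi_{e_j}(y)$ modulo $Y$ as
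$$\rho_j(y)=(\nu(y),g_j(y)),\qquad \deg g_j<m_{u_j}.$$
Condition (a) holds for a choice of the $y_{e_j}$ exactly when the vectors $\rho_j(y_{e_j})$ are independent. We now prepare the two kinds of edges for Lemma 10.

*Edges with $u_j<v$.* Here $\deg g_j<m$, by the ordering of the agents. Let $\Lambda_j$ be $S_{e_j}$ without the keys of the edges of $B$ that meet $u_j$ and lie inside $[v-1]$. At most $d_{u_j}-1$ keys are removed, so $|\Lambda_j|\ge d_v\ge d$.

*Edges with $u_j>v$.* Here the degree of $g_j$ may be too large. Choose $m$ distinct keys $b_1,\dots,b_m$, including the current key $y_{e_j}$, and let $\ell_1,\dots,\ell_m$ be their Lagrange basis polynomials. Replace $\rho_j$ temporarily by
$$\widetilde\rho_j(y)=\sum_{l=1}^m\ell_l(y)\,\rho_j(b_l). \tag{5}$$
This map has degree less than $m$, its first block is still $\nu(y)$, and it agrees with $\rho_j$ at $y_{e_j}$. Let $\Lambda_j$ be any set of $d$ real numbers.

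The resulting $d$ rows are independent at the current keys. Lemma 10 gives distinct $y_j\in\Lambda_j$ at which they are again independent. For $u_j<v$, set $y_{e_j}=y_j$.

For $u_j>v$, the row $\widetilde\rho_j(y_j)$ lies outside the span of the other rows. By (5), so does one of the vectors $\rho_j(b_l)$. Replace the row by this vector and set $y_{e_j}=b_l$. Doing so for one such edge at a time establishes (a).

The edges inside $[v-1]$ have not changed. The edges from $v$ to $[v-1]$ have distinct keys from their lists, and these keys avoid the ones at their other endpoints. So (b) holds as well.

After vertex $N$, no two adjacent edges of $B$ share a key. Each remaining edge $ij$ is adjacent to $d_i+d_j-2$ edges, so Step 3 can choose its key from $S_{ij}$. By (a), the resulting handshake has $\dim\ker L_c\le\dim\mathcal H-|B|=\delta_1$. ∎

*Proof of Theorem 5.* Suppose that (3) holds, so that $\delta_1=m_{\mathcal V}$. Use the set of all keys as the list of every edge. Proposition 11 and its proof show that Algorithm 1 can be carried out and gives $\ker L_c=\mathcal C$. By Lemma 8(ii), $f^t$ converges geometrically to the projection $(g,\dots,g)$ of $f^0$ onto $\mathcal C$. This $g$ minimizes $\sum_{i,k}(f_i^0(s_k)-g(s_k))^2$, so it is the stated fit.

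If (3) fails, Lemma 9(i) gives $\ker L_c\neq\mathcal C$ for every $c$. By Lemma 8(ii), agreement of the limiting states is a linear condition on $f^0$. By Lemma 8(i), some $f^0$ violates it. ∎

*Proof of Theorem 4.* For a common degree, (3) reads $e(\mathcal P)\ge(p+1)(|\mathcal P|-1)$, which is the Tutte–Nash-Williams condition. The average of the $f_j^0$ already has degree at most $p$, so it equals its own fit. ∎

### D. Case of several handshakes

*Proof of Theorem 6.* If a schedule uses $h<h^*$ different handshakes, Lemma 9(i) gives $\dim\mathcal K\ge\delta_h>m_{\mathcal V}$. By Lemma 8(i), it does not reach consensus.

Now let $h=h^*$, and take $B\subset\mathcal E\times[h]$ and its keys from Lemma 9(ii). Treat the elements $(ij,t)\in B$ one at a time. By independence, some $f\in\mathcal H$ is annihilated by all the other current functionals but not by that of $(ij,t)$. Then $f_i-f_j$ is a nonzero polynomial, with at most $p_{\max}$ roots. At most $2\Delta-2$ keys have been fixed on adjacent edges with the same index $t$. Since $M\ge2\Delta-1+p_{\max}$, some key avoids both sets. Assigning it to $(ij,t)$ preserves independence.

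For each $t\in[h]$, complete the assignment greedily to a handshake $c_t$. The common kernel has dimension at most $\delta_h=m_{\mathcal V}$, so it equals $\mathcal C$. Lemma 8(ii) applies to the periodic schedule. ∎

## VI. Examples

### A. Regular networks

Let $\mathcal G$ be $d$-regular, $d$-edge-connected and not complete, with a common degree $p$. Every partition with at least two parts has $e(\mathcal P)\ge d|\mathcal P|/2$. Conversely, (3) for the partition into singletons gives $2(p+1)\le dN/(N-1)<d+1$. For $M\ge2d-1$, a sufficient handshake therefore exists exactly when
$$p+1\le d/2 .$$
For $M\ge2d-1+p$, Theorem 6 shows that two alternating handshakes suffice whenever $p<d$. This is the whole range in which the neighbors can rebuild a failed node.

The first example of [1] has $N=6$, $\Delta=4$ and $p=2$. Three disjoint spanning trees would need $15$ edges, and the graph has at most $12$. No fixed handshake is sufficient for it.

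### B. The handshake must be chosen

Take $K_N$ with $N\ge4$, keys $1,\dots,2N-3$, and a common degree with $2\le p+1\le N/2$. By Theorem 4, a sufficient handshake exists. However, the handshake $c(ij)=i+j-2$ is not sufficient. The polynomials $f_i(\theta)=i\theta-i^2+2i$ satisfy
$$f_i-f_j=(i-j)\big(\theta-(i+j-2)\big),$$
so they form an equilibrium with unequal states.

### C. Too few keys

The hypothesis on $M$ cannot be replaced by the mere existence of a handshake. Delete one edge from each of two copies of $K_6$, and join the copies by two edges so that the graph is $5$-regular. This graph has two edge-disjoint spanning trees. It also has a handshake with $M=5$, obtained from a one-factorization of $K_6$.

In any handshake with five keys, each key occupies a perfect matching. Each side has an even number of vertices, so the two joining edges receive the same key $s$. For $p=1$, putting $\theta-s$ on one side and $0$ on the other gives an equilibrium with unequal states.

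## VII. Conclusion and future work

With the $2\Delta-1$ keys that secret-sharing consensus already requires, the handshake can be fixed once and for all exactly when the partition inequality (3) holds. For a common privacy degree $p$, this means that the network has $p+1$ edge-disjoint spanning trees. The existence of a sufficient handshake does not depend on the values of the keys, although its speed does.

Three questions remain open here. We do not know whether $\Delta+1$ keys suffice in Theorem 4, as Vizing's theorem gives for $p=0$. We do not know whether the extra $p_{\max}$ keys in Theorem 6 are needed when $h^*\ge2$. Finally, a decentralized version of Algorithm 1, or one that is polynomial in $\Delta$, would be useful in practice.

## Appendix: Proof of Theorem 7

Let $q_0,\dots,q_p$ be the orthonormal polynomials for the inner product $\sum_kg(s_k)\tilde g(s_k)$, with $\deg q_n=n$.

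*Part (i).* For the keys $1,\dots,M$, these are the normalized discrete Chebyshev polynomials. Their classical norms and endpoint values [16, §2.8] give
$$q_n(1)^2=\frac{2n+1}{M}\prod_{l=1}^n\frac{M-l}{M+l}=a_n-a_{n+1},\qquad a_n=\prod_{l=0}^{n-1}\frac{M-1-l}{M+l}.$$
Hence there is a polynomial $g$ of degree at most $p$ and norm one with
$$g(1)^2=\sum_{n=0}^pq_n(1)^2=1-a_{p+1}.$$

The edges with key $1$ form a matching, and $N\ge3$. So there is a unit vector $z\in\mathbb R^N$ with $\sum_iz_i=0$ and $z_i=z_j$ on each of these edges. The tuple $f_i=z_ig$ has norm one and is orthogonal to $\mathcal C$. Since every key occupies a matching,
$$\langle f,L_cf\rangle=\sum_{k\ge2}g(k)^2\sum_{c(ij)=k}(z_i-z_j)^2\le2a_{p+1}.$$
Finally,
$$a_{p+1}=\prod_{l=0}^p\Big(1-\frac{2l+1}{M+l}\Big)\le\exp\Big(-\frac{(p+1)^2}{M+p}\Big).$$

*Part (ii).* We argue as is usual for random Cayley graphs [17]. For the Chebyshev keys, $q_0=M^{-1/2}$ and $q_n(\theta)=(2/M)^{1/2}T_n(\theta-2)$ for $1\le n\le p$, where $T_n$ is the Chebyshev polynomial. The vectors $u_k=(q_0(s_k),\dots,q_p(s_k))^T$ therefore satisfy
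$$\sum_ku_ku_k^T=I,\qquad\|u_k\|^2\le\beta:=\frac{2p+1}{M}\le\frac1{64\ln N}.$$

Identify $\mathcal V$ with $\mathbb F_2^r$. Choose a uniformly random injection $\psi:\mathbb F_2^r\setminus\{0\}\to[M]$, and let $c(ij)=\psi(i+j)$. This is a handshake. The characters $\chi$ of $\mathbb F_2^r$ split $L_c$ into blocks. The trivial character corresponds to $\mathcal C$, and every other character gives the block $2\Sigma_\chi$, where
$$\Sigma_\chi=\sum_{a:\,\chi(a)=-1}u_{\psi(a)}u_{\psi(a)}^T .$$

This is a sum of $N/2$ matrices sampled without replacement, and its mean is $\mu I$ with $\mu=N/(2M)>1/4$. We use the following consequence of [18, Theorem 2.2]. If a sum of positive semidefinite $m\times m$ matrices of norm at most $\beta$ is sampled uniformly without replacement and has mean $\mu I$, then its least eigenvalue is at most $\mu/2$ with probability at most $m\,e^{-\mu/(8\beta)}$.

Here this probability is at most $(p+1)N^{-2}$. There are $N-1$ nontrivial characters, and $p+1\le N$. Hence some $\psi$ makes every eigenvalue of every $\Sigma_\chi$ exceed $1/8$, and then $\operatorname{gap}(c)>1/4$. ∎

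## References

[1] S. Zhang, T. Ohlson Timoudas and M. Dahleh, "Network consensus with privacy: A secret sharing method," arXiv:2103.03432, 2021.

[2] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[3] T.-S. Tay, "Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space," *J. Combin. Theory Ser. B*, vol. 36, 1984.

[4] W. Whiteley, "The union of matroids and the rigidity of frameworks," *SIAM J. Discrete Math.*, vol. 1, 1988.

[5] G. Liang and N. Vaidya, "Network-aware Byzantine broadcast in point-to-point networks using local linear coding," arXiv:1106.1845.

[6] Z. Guo, R. Li, C. Shangguan, I. Tamo and M. Wootters, "Improved list-decodability of Reed–Solomon codes via tree packings," arXiv:2011.04453.

[7] J. Brakensiek, S. Gopi and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," in *Proc. STOC*, 2023.

[8] M. H. Trinh and H.-S. Ahn, "Theory and applications of matrix-weighted consensus," arXiv:1703.00129.

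[9] S. Gilbert, J. Tymoczko and S. Viel, "Generalized splines on arbitrary graphs," *Pacific J. Math.*, vol. 281, 2016.

[10] S. Luo, "On graph cohomology and Betti numbers of Hamiltonian GKM manifolds," arXiv:1206.6111.

[11] N. Alon, "Combinatorial Nullstellensatz," *Combin. Probab. Comput.*, vol. 8, 1999.

[12] N. Alon, "Additive Latin transversals," *Israel J. Math.*, vol. 117, 2000.

[13] W. T. Tutte, "On the problem of decomposing a graph into $n$ connected factors," *J. London Math. Soc.*, vol. 36, 1961.

[14] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[15] H. Perfect, "A generalization of Rado's theorem on independent transversals," *Proc. Cambridge Philos. Soc.*, vol. 66, 1969.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[17] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures Algorithms*, vol. 5, 1994.

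[18] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, vol. 3, 2011.
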